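# One Dimension per Step: Tight Saddle Escape Times for the Probabilistic Learning Rate Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic learning rate scheduler (PLRS) of Devapriya, Tholeti, Suresh and Kalyani draws each learning rate independently and uniformly from $[L_{min},L_{max}]$. It was proposed as a way to leave saddle points without additive perturbations or a random start. We determine how fast it can do so. Let the start be at distance $\delta$ from the affine subspace of positive curvature through a nondegenerate saddle in $\mathbb R^d$. For a fixed ratio $L_{min}/L_{max}$, we construct a function satisfying all the assumptions made for PLRS on which every sequence of rates in the range needs $\Omega((d+\log(1/\delta))/L_{max})$ steps to escape. Here $\delta$ need not shrink with $d$. One additive perturbation escapes in time logarithmic in $d$. We then prove matching upper bounds for PLRS at saddles with separated Hessian eigenvalues. For small $\delta$, its worst-case escape time is $\Theta(d+\log(1/\delta))$ for a fixed range and $\Theta(L_{max}^{-1}\log(1/\delta))$ in a fixed dimension. No predetermined schedule has a finite bound of this kind.

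## 1 Introduction

Finite-time guarantees for leaving a saddle point usually rest on noise that points in a direction of escape. Ge et al. [2] add isotropic noise to the update, and Jin et al. [3] show that such noise costs only a polylogarithmic factor in the dimension. Daneshmand et al. [4] instead assume that the stochastic gradient has a sizeable component along the direction of most negative curvature.

Without noise, gradient descent avoids strict saddles from almost every start. This was proved by Lee et al. [5] for a constant rate and by Muşat and Boumal [6] for a wide class of schedules. These results give no time bound. Dixit et al. [7] obtain a logarithmic exit time when the unstable component of the start exceeds a threshold. Du et al. [8] and Zuo [9] show that a chain of saddles can take exponential time. Their delay arises because the iterate reaches each saddle with a far smaller unstable component than it had at the previous one.

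Smith [10] suggested that varying the learning rate helps at saddles. Chen, Li and Lu [11] analyze uniformly random rates in randomized coordinate descent, and their work is the closest to ours. They prove almost sure avoidance from every start that is not itself a saddle, assuming that each coordinate direction has an unstable component. Devapriya et al. [1] use uniformly random rates along the whole gradient, call the scheme PLRS, and claim escape in $\tilde O(L_{max}^{-1/4})$ steps. Their notation hides the dimension.

### 1.1 Motivation

A random rate moves the iterate along the gradient. Near the stable manifold of a saddle, this direction is almost tangent to the manifold. The noise is also a single number per step, so the points reachable in $t$ steps form a set of dimension at most $t$ [12]. We ask how long such noise can be kept from affecting the direction of escape. The answer is a number of steps proportional to $d$.

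### 1.2 Our contributions

1. We construct a single saddle that delays every scheduler with rates in the given range for $\Omega(d/L_{max})$ steps, although the unstable component of the start is independent of $d$ (Theorem 1).
2. We prove that PLRS escapes in $O(d+\log(1/\delta))$ steps when the range is fixed and the eigenvalue gaps are $\Omega(1/d)$ (Theorem 2). This holds for every $\delta>0$ and needs no assumption on the direction of the noise.
3. We prove the matching dependence on the learning rate in each fixed dimension (Theorem 3).

## 2 Probabilistic learning rate scheduler

We study the iteration
$$x_{t+1}=x_t-\eta_t\nabla f(x_t),\qquad \eta_t\in[L_{min},L_{max}],\qquad 0<L_{min}<L_{max}<1,$$
from a fixed start $x_0$. Under PLRS the $\eta_t$ are independent and uniform. We write $\theta=L_{min}/L_{max}$. Gradients are exact, so the scheduler is the only source of noise. This case is allowed by the bounded-noise assumption of [1].

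**Remark 1.** Theorem 2 of [1] cannot hold as stated. It promises a decrease of order $L_{max}^{3/4}$ in $\tilde O(L_{max}^{-1/4})$ steps from a point of negative curvature with $\|\nabla f(x_0)\|^2=O(L_{max})$. With exact gradients, the gradient norm grows by at most a constant factor in that time. The decrease is therefore $O(L_{max}^{7/4})$, and it is zero if $x_0$ is the saddle itself. We use no result of [1].

## 3 Preliminaries and definitions

We write $H(x)=\nabla^2f(x)$. Norms are Euclidean or operator norms, and $d\ge2$.

**Definition 1.** For $0<\alpha,\Delta\le1$, a critical point is an *$\alpha$-saddle* if its Hessian has a negative eigenvalue and all eigenvalues have modulus at least $\alpha$. It is an *$(\alpha,\Delta)$-saddle* if, in addition, any two of the $d$ eigenvalues differ by at least $\Delta$.

We place the saddle at the origin. Let $P$ be the orthogonal projector onto the negative eigenspace of $H(0)$, and set
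$$r=\alpha/4,\qquad a=\log(1+\alpha L_{min}/2).$$

**Definition 2.** The *offset* of a start with $\|x_0\|\le r$ is $\delta=\|Px_0\|$. Its *escape time* is $\tau=\min\{t:\|x_t\|>r\}$.

On a quadratic, a start with zero offset never escapes. Any bound on $\tau$ must therefore depend on $\delta$.

## 4 Bounds on the escape time

**Assumptions.** The assumptions of [1] are the following. We rescale $x$ and $f$ so that both smoothness constants equal one.

- **A1** $\nabla f$ is 1-Lipschitz.
- **A2** $H$ is 1-Lipschitz.
- **A3** The gradient noise is bounded. Here it is zero.
- **A4** Every point has a large gradient, has a direction of sufficiently negative curvature, or is close to a local minimum.
- **A5** $f$ is bounded.
- **A6** $f$ is strongly convex near its local minima.

Our hard function satisfies all six. The upper bounds do not use A4–A6. All our proofs use the following standard cone estimate.

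**Lemma 1.** *Let $z_{t+1}=(I-\eta_tB_t)z_t$ for $t<T$, where $\|B_t-H(0)\|\le\alpha/4$. Put $p_t=\|Pz_t\|$ and $q_t=\|z_t-Pz_t\|$. Then $q_{t+1}\le\max(p_t,q_t)$. If $p_t\ge q_t$, then $p_t\le e^{-a(T-t)}\|z_T\|$. In all cases,*
$$\|z_t\|\le2\max\{e^{-at}\|z_0\|,\ e^{-a(T-t)}\|z_T\|\}.$$

*Proof.* With $m_t=\max(p_t,q_t)$ we have $\|z_t\|\le2m_t$, so
$$p_{t+1}\ge(1+\eta_t\alpha)p_t-\eta_t\alpha m_t/2,\qquad q_{t+1}\le(1-\eta_t\alpha)q_t+\eta_t\alpha m_t/2.$$
Once $p_t\ge q_t$, this inequality persists and $p$ grows by a factor of at least $e^a$ per step. Before that, $q$ shrinks by a factor of at least $e^a$ per step. ∎

By A2, the lemma applies to any run inside the ball of radius $r$. It also applies to the difference of two such runs with the same rates.

**Remark 2.** For given rates, Lemma 1 shows that the starts with $\tau>T$ meet each line parallel to a negative eigenvector in a set of diameter at most $2re^{-aT}$. After one perturbation drawn uniformly from a ball of radius $r/2$, we thus have $\Pr(\tau>T)=O(\sqrt d\,e^{-aT})$. This is the argument of Jin et al. [3], and it gives escape in $O(a^{-1}\log d)$ steps.

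Our first result shows that learning rates alone need exponentially longer in terms of the dimension.

**Theorem 1.** *There are absolute constants $0<c_0\le1/100$ and $C_0$ with the following property. Let $d\ge3$, and let $\gamma,\lambda_1,\dots,\lambda_{d-1}\in[\alpha,1/2]$ satisfy $L_{max}\lambda_i\le c_0\theta$. Let $0<\delta\le(\alpha L_{min})^{C_0}$. There is a $C^\infty$ function satisfying A1–A6, with a saddle of spectrum $-\gamma,\lambda_1,\dots,\lambda_{d-1}$, and a start of offset $\delta$ and norm at most $\alpha L_{max}/16$, such that every sequence of rates in $[L_{min},L_{max}]$ has*
$$\tau\ \ge\ \frac1{\gamma L_{max}}\left(\frac{\theta(d-3)}{16}+\log\frac{\alpha}{8\delta}\right).$$

One function and one start work for all sequences. The bound therefore covers random, cyclic and adaptive schedulers, including those that know $f$. The proof is in Appendix A.

**Proof Sketch.** One coordinate serves as a clock. At each step the function records the rate just used in one or two fresh coordinates. Revealing coordinates one after another is familiar from oracle lower bounds [13], but here they store the scheduler's choices. From this record the function computes the exact value of the unstable coordinate and applies a force that shrinks it by a constant factor. The force depends only on the other coordinates, so the curvature in the unstable direction remains $-\gamma$. Reading the record requires exponentially large derivatives, but the force decays faster, which preserves A2. When the coordinates run out, the offset is $\delta e^{-\Omega(\theta d)}$. ∎

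The next theorem shows that no construction delays PLRS by more than a constant factor beyond this, when the range is fixed and the gaps are of order $1/d$.

**Theorem 2.** *Assume A1 and A2. Let the origin be an $(\alpha,\Delta)$-saddle and let $\delta>0$. There is a constant $C$, depending only on $\alpha,L_{min},L_{max}$, such that PLRS satisfies*
$$\Pr(\tau>T)\le e^{-T/C}\qquad\text{for all }\ T\ge C\left(d\log\frac8{d\Delta}+\log\frac1\delta\right).$$

The proof is in Appendices B and C.

**Proof Sketch.** Call a direction cheap if a modest change in the past rates moves the iterate along it. A determinant argument shows that all but $O(d)$ steps create no substantially cheaper direction. At such steps the cheap directions are approximately spanned by Hessian eigenvectors, so the step barely rotates them. A positive offset supplies a cheap direction with a component in the range of $P$. That component can shrink only during an initial phase and at the exceptional steps, and by only a constant factor per step on average. In a long trapped run it would have to become much smaller than this allows. ∎

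The last theorem treats the regime of [1], in which the dimension is fixed and the rates are small.

**Theorem 3.** *In the setting of Theorem 2, let $L_{max}\le1/2$ and $\|x_0\|\le\alpha\Delta/(80\sqrt d)$. There is a constant $C$, depending only on $d,\alpha,\Delta,\theta$, such that PLRS satisfies*
$$\Pr(\tau>T)\le e^{-L_{max}T/C}\qquad\text{for all }\ T\ge\frac C{L_{max}}\log\frac1{L_{max}\delta}.$$

The proof is in Appendix D. In Theorem 1, take $\gamma=\alpha$ and space the $\lambda_i$ evenly in $[\alpha,2\alpha]$. The three theorems then give the following.

**Corollary 1.** *Let $d\ge3$, $\alpha\le c_0\theta/2$ and $0<\delta\le(\alpha L_{min})^{C_0}$. Consider the worst-case value of $\mathbb E\tau$ for PLRS over functions satisfying A1–A6, $(\alpha,\alpha/d)$-saddles, and starts of offset $\delta$.*

1. *For fixed $\alpha,L_{min},L_{max}$, it is $\Theta(d+\log(1/\delta))$.*
2. *For fixed $d,\alpha,\theta$, small $L_{max}$, and starts as in Theorem 3, it is $\Theta(L_{max}^{-1}\log(1/\delta))$.*

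Randomness is needed for the upper bounds. This is the classical fact that stable manifolds are curved, and we include a short proof.

**Proposition 1.** *There is a function on $\mathbb R^2$ satisfying A1 and A2, with a $(1/4,1/2)$-saddle, such that every predetermined sequence of rates has $\tau=\infty$ from some start of offset $\Omega(L_{min})$.*

*Proof.* Take $f(y,u)=(y^2-u^2)/8+cuy^2$ for a small $c>0$, with the cubic term cut off outside the ball of radius $1/2$. Fix $y_0=r/8$. Let $U_\pm$ be the set of $u_0\in[-2y_0,2y_0]$ whose run enters the cone $\{\pm u>|y|\}$ before leaving the open ball of radius $r$. Both sets are relatively open and nonempty. They are disjoint because each cone is invariant inside the ball, by the estimate in Lemma 1.

Some $u_0$ therefore lies in neither set. Its run has $|u_t|\le|y_t|\le y_0$ for all $t$, by induction. Since $u_{t+1}=(1+\eta_t/4)u_t-c\eta_ty_t^2$, a negative $u_1$ would make the run leave the ball. Hence $u_1\ge0$, which gives $u_0\ge cL_{min}y_0^2/2$. ∎

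### 4.1 Limitations

The upper bounds match Theorem 1 in two separate regimes. We do not prove a single bound that is linear in $d$ and $1/L_{max}$ at once, and the constants in Theorems 2 and 3 grow at least exponentially in the parameter held fixed. The upper bounds also require distinct eigenvalues and exact gradients. They describe the exit from one saddle, and chains of saddles can still be slow [8].

## 5 Concluding remarks

Random learning rates give a finite escape time from every start with positive offset at a saddle with distinct nonzero eigenvalues. No predetermined schedule does this. They are nevertheless weaker than additive noise, since a smooth function can store each rate in a new coordinate and cancel its effect. The worst-case cost is linear in the dimension, and PLRS attains it. It remains open whether the bound of Theorem 1 is tight, up to logarithms, in all parameters together.

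---

# Appendix

## A Proof of Theorem 1

Put $L=L_{max}$, $\xi_t=\eta_t/L\in[\theta,1]$, $n=d-3$ and $\kappa=\theta/400$. The coordinates are a clock $z$, a record $y=(y^{(0)},\dots,y^{(n)})$ and an unstable coordinate $u$. Relabel the positive eigenvalues as $\lambda,\lambda_0,\dots,\lambda_n$. In this appendix $C$ denotes absolute constants.

### A.1 The ideal run

Let $z_0=\alpha L/32$, and for $z>0$ set
$$s(z)=\frac4{\lambda L_{min}}\log\frac{z_0}z.$$
Fix a smooth $\psi\ge0$, compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\psi(s-j)=1$. Let $\psi_j(z)=\psi(s(z)-j)$ for $z>0$ and $\psi_j(z)=0$ otherwise. Let $\varepsilon_j=\varepsilon e^{-4\kappa j}$, where $\varepsilon\le1$ is chosen below.

Given the rates, the *ideal run* starts at $(z_0,0,\delta)$ and obeys
$$z_{t+1}=(1-\eta_t\lambda)z_t,\qquad y^{(j)}_{t+1}=(1-\eta_t\lambda_j)y^{(j)}_t+\varepsilon_j\xi_t\psi_j(z_t),\qquad u_{t+1}=(1-\xi_t/2)u_t.$$
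Each step increases $s_t=s(z_t)$ by at least $4$ and at most $8\xi_t/\theta$. Hence
$$u_t\le\delta e^{-\theta s_t/16}=\delta e^{-25\kappa s_t}.\tag{1}$$
Say that step $t$ *writes to* $j$ if $\psi_j(z_t)\ne0$. A step writes to at most two indices, which are adjacent. Indices written by different steps differ by at least 3.

### A.2 Reading the record

**Lemma 2.** *If $c_0$ is small enough, then for each $0\le k\le n$ there is a smooth function $h_k(y)$ such that $h_k(y_t)=u_t$ on every ideal run whenever $|s_t-k|<1$, and*
$$\|D^ih_k\|\le C\delta(\kappa\varepsilon)^{-3}e^{(6i-25)\kappa k}\qquad(0\le i\le3).$$

*Proof.* Fix a run and a time with $|s_t-k|<1$. Earlier steps wrote only to indices in $[0,k-2)$. Let $m_j=\xi_{t'}\psi_j(z_{t'})$ if a step $t'<t$ wrote to $j$, and let $m_j=0$ otherwise. In the first case, $m_{j-1}+m_j+m_{j+1}=\xi_{t'}$.

For $0<\ell\le1/2$, let $\Phi_\ell(p,q,p')$ be the function
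$$-\,q\,\frac{\log(1-\ell(p+q+p'))}{p+q+p'}$$
multiplied by a fixed smooth cutoff. The cutoff equals 1 where $|p|+|q|+|p'|\le1$ and vanishes where this sum exceeds $3/2$. The singularity is removable, and $\Phi_\ell$ and its first three derivatives are bounded by $C\ell$.

Write $\Phi_\ell[m]_i=\Phi_\ell(m_{i-1},m_i,m_{i+1})$. Summed over the indices written by step $t'$, these terms give $-\log(1-\ell\xi_{t'})$. Consequently
$$m_j=\frac{y_t^{(j)}}{\varepsilon_j}\exp\Big(\sum_{i=j+2}^k\Phi_{L\lambda_j}[m]_i\Big),\qquad u_t=\delta\exp\Big(-\sum_{i=0}^k\Phi_{1/2}[m]_i\Big).\tag{2}$$

We turn (2) into a definition valid for all $y$. Fix a smooth compactly supported $\sigma$ with $\sigma(v)=v$ on $[0,1]$. Fix a smooth $E$, bounded together with its derivatives, with $E(v)=e^{-v}$ for $v\ge-1$. Set $\hat m_j=0$ for $j\notin[0,k]$. For $j=k,k-1,\dots,0$, define
$$S_j=\sum_{i=j+2}^k\Phi_{L\lambda_j}[\hat m]_i,\qquad \hat m_j=\sigma\big(e^{S_j}y^{(j)}/\varepsilon_j\big).$$
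This is well defined because $S_j$ involves only indices above $j$. Finally, let
$$V=\sum_{i=0}^k\Phi_{1/2}[\hat m]_i,\qquad h_k=\delta e^{-25\kappa k}E(V-25\kappa k).$$
By (2), $\hat m_j(y_t)=m_j$. By (1), $V(y_t)\ge25\kappa k-1$. Thus $h_k(y_t)=u_t$.

It remains to bound the derivatives. Say that a function has *scale* $R$ if its $i$th derivative has norm at most $R^i$ for $i=1,2,3$. Suppose an outer function of at most three variables has its first three derivatives bounded by $K$, and its arguments have scale $R$. By the chain rule, the $i$th derivative of the composition is at most $CKR^i$.

We claim that $\hat m_j$ has scale $C_1R_j$, where $R_j=\varepsilon^{-1}e^{\kappa(6k-j)}$ and $C_1\ge1$ is absolute. Assume this for the indices above $j$. Since $L\lambda_j\le400c_0\kappa$,
$$|S_j|\le Cc_0\kappa k,\qquad \|D^iS_j\|\le Cc_0\kappa\sum_{j'>j}(C_1R_{j'})^i\le Cc_0C_1^3R_j^i.$$
If $c_0$ is small in terms of $C_1$, then $|S_j|\le\kappa k$ and $S_j$ has scale $R_j$. The linear function $Y=e^{\kappa k}y^{(j)}/\varepsilon_j$ also has scale $R_j$. Because $\sigma$ has compact support, the first three derivatives of $(Y,S)\mapsto\sigma(e^{S-\kappa k}Y)$ are bounded by an absolute constant on $\{S\le\kappa k\}$. This gives the claim, with $C_1$ independent of $c_0$.

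Summing over $j$ shows that $V$ has scale $CR_0/\kappa$. The bound on $h_k$ follows. ∎

### A.3 The function

Let $h(z,y)=\sum_{k=0}^n\psi_k(z)h_k(y)$ and
$$F=-\frac1L\sum_{j=0}^n\varepsilon_j\psi_j(z)\,y^{(j)}+\Big(\gamma+\frac1{2L}\Big)\Big(hu-\frac{h^2}2\Big).$$
Write $C'$ for quantities bounded by an absolute power of $1/(\alpha L_{min})$. On the support of $\psi_k$ we have $z\ge z_0e^{-\kappa(k+1)}$, so $\psi_k$ has scale $C'e^{\kappa k}$.

Consider derivatives of orders 0 to 3 on the unit ball. Those of the first sum in $F$ are at most $C'\varepsilon\sum_je^{-\kappa j}\le C'\varepsilon$. By Lemma 2, those of $h$ are at most $C'\delta\varepsilon^{-3}\sum_ke^{-7\kappa k}\le C'\delta\varepsilon^{-3}$. Neither bound depends on $d$.

Let $\chi$ be a fixed radial cutoff that equals 1 on the ball of radius $1/2$ and is supported in the unit ball. Choose $\varepsilon$ to be a large absolute power of $\alpha L_{min}$, and then choose $C_0$ large. The derivatives of $\chi F$ up to order 3 are then at most $\alpha/4$, and $\delta\le z_0$.

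Let $\phi$ be smooth and periodic, with $\phi(v)=v^2/2$ on $[-1,1]$, with $|\phi''|,|\phi'''|\le1$, and with only nondegenerate critical points. One can take $\phi'$ to be a smoothed triangle wave. Define
$$f=\lambda\phi(z)+\sum_{j=0}^n\lambda_j\phi(y^{(j)})-\gamma\phi(u)+\chi F.$$
Then A1, A2 and A5 hold. In the unit ball, $\partial_u^2f\le-3\alpha/4$. Outside it, $f$ agrees with a periodic function whose critical points are all nondegenerate. Compactness therefore gives A4 and A6. Since $F$ vanishes near $\{z\le0\}$, the origin is a saddle with the prescribed spectrum. The start $x_0=(z_0,0,\delta)$ has offset $\delta$.

### A.4 The escape time

By Lemma 1,
$$\|x_t\|\le2\max\Big(z_0,\ \max_{t'\le t}|u_{t'}|\Big)\qquad(t\le\tau).\tag{3}$$
Let $t^*$ be the first time at which the ideal run has $s_t>n$. For $t<t^*$, Lemma 2 gives $h=u$ at the ideal point. The gradient of the second term of $F$ at that point is therefore $(\gamma+1/(2L))u$ in the $u$ coordinate and zero in all others. The first term has zero $z$ derivative there, because $\psi_j'(z_t)\ne0$ implies that $j$ has not yet been written to. By induction and (3), gradient descent follows the ideal run up to time $t^*$, and $\tau>t^*$.

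Inside the ball, $|\partial_zF|\le\alpha z/4$ for $z>0$, since $\partial_zF$ vanishes at $z=0$. Every later step thus keeps $z$ positive and increases $s$ by at least 2. So $h=0$ after time $t^*$, while $0\le h\le u$ at time $t^*$. In both cases $0\le u_{t+1}\le(1+\gamma L)u_t$. Together with (1), this gives
$$0\le u_t\le\delta e^{-\theta n/16}e^{\gamma Lt}\qquad(t^*\le t\le\tau).$$
By (3), the right side exceeds $r/2=\alpha/8$ at $t=\tau$. This proves Theorem 1. ∎

## B Additional results needed to prove Theorems 2 and 3

Put $g_t=\nabla f(x_t)$, $A_t=I-\eta_tH(x_t)$ and $D_{s,t}=A_{t-1}\cdots A_s$. Let $\omega=L_{max}-L_{min}$ and $b=-\log(1-L_{max})\ge a$. For all rates in the range,
$$\|A_t^{\pm1}\|\le e^b,\qquad\|g_t\|\le\|x_t\|\le e^{bt}.$$
The Jacobian $J_t$ of $x_t$ with respect to $(\eta_0,\dots,\eta_{t-1})$ has columns $-D_{s+1,t}g_s$. On the event $\{\tau>T\}$, Lemma 1 gives
$$\|x_t\|\le e^{-at}/2\qquad(t\le T/2).\tag{4}$$

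For $\|x\|\le\min(\alpha,\Delta)/4$, the ordered eigenvalues $\mu_i(x)$ of $H(x)$ have modulus at least $\alpha/2$ and gaps at least $\Delta/2$. Let $P_i(x)$ be their rank-one projectors. For $x,x'$ in this ball,
$$\|P_i(x)-P_i(x')\|\le2\|x-x'\|/\Delta.\tag{5}$$
Indeed, $\|(H(x')-\mu_i(x)I)P_i(x)\|\le\|x-x'\|$, and every other eigenvalue of $H(x')$ is at least $\Delta/2$ from $\mu_i(x)$. We write $v_i(t)$ for a unit vector in the range of $P_i(x_t)$.

### B.1 Thin sets are rarely hit

Fix an integer horizon $T_0\ge1$ and let $W=30T_0^4e^{3bT_0}/\omega$.

**Lemma 3.** *Let $Q$ be an orthogonal projector and let $0<\kappa,\nu\le1$. Let $Z$ be a closed set with $\|Q(x-x')\|\le\kappa\|x-x'\|+\varepsilon$ for all $x,x'\in Z$. For $t\le T_0$,*
$$\Pr\big(x_t\in Z\ \text{ and }\ \|QJ_tc\|-\kappa\|J_tc\|\ge\nu\ \text{ for some unit vector }c\big)\le W\varepsilon/\nu^2.$$

*Proof.* Changing each rate by at most $\ell$ changes each $x_s$ by at most $te^{bt}\ell$ and each $A_s$ by at most $2te^{bt}\ell$. It therefore changes $J_t$ by at most $G\ell$, where $G=3T_0^3e^{3bT_0}$. Divide the cube of rates into subcubes of side $\ell=\omega/\lceil4G/\nu\rceil$.

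In a subcube that meets the event, fix a point of the event and its vector $c$. Suppose two points of the subcube differ by $sc$ and are both mapped into $Z$. Their images differ by $s(J_tc+e)$ with $\|e\|\le\nu/4$. Hence $|s|\nu/2\le\varepsilon$. The projection of the subcube along $c$ has volume at most $\sqrt t\,\ell^{t-1}$. So the event occupies a fraction at most $2\sqrt t\,\varepsilon/(\nu\ell)\le W\varepsilon/\nu^2$ of the subcube. ∎

### B.2 The cost of a direction

Fix an integer $K\ge1$, a tolerance $0<\zeta<1$, and a number
$$M\ge\Big(\frac{dT_0e^{bT_0}}{\alpha\omega\zeta}\Big)^{C_*}+\Big(\frac{C_*}{\alpha\omega d\Delta}\Big)^{2d},\tag{6}$$
where $C_*$ is a large absolute constant. Note that $d\Delta\le4$. Put $M_k=M^{8^k}$ and
$$\Gamma_t=J_tJ_t^\top+M_{K+1}^{-2}D_{0,t}D_{0,t}^\top,\qquad[w]_t=(w^\top\Gamma_t^{-1}w)^{1/2}.$$
The matrix $\Gamma_t$ is a regularized controllability Gramian, and we call the norm $[w]_t$ the *cost* of $w$. It is the least norm of a pair $(c,c')$ with $w=J_tc+M_{K+1}^{-1}D_{0,t}c'$. In particular,
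$$[w]_t\le M_K^2\ \Longrightarrow\ w=J_tc+e\ \text{ with }\ \|c\|\le[w]_t,\ \ \|e\|\le\zeta/100.\tag{7}$$
Since $\Gamma_{t+1}=A_t\Gamma_tA_t+g_tg_t^\top$, we also have
$$[D_{s,t}w]_t\le[w]_s,\qquad[g_t]_{t+1}\le1.\tag{8}$$

A time $t\le T_0$ is *near* if $\|x_t\|\le r_\zeta:=\alpha\Delta\zeta/20$. It is *settled* if it is near and $[P_i(x_t)g_t]_t\le M$ for all $i$. Both properties are determined before $\eta_t$ is drawn. At a near time, the *level* $\operatorname{lev}_t(i)$ is the least $k\in\{0,\dots,K\}$ with $[v_i(t)]_t\le M_k$. It is $K+1$ if there is no such $k$.

**Lemma 4.** *Let $T\ge T_0+a^{-1}\log M_{K+1}$ and $n\ge8^{K+3}d$ be integers. Outside an event of probability at most $(K+2)/M+e^{-n/8}$, the following hold whenever $\tau>T$.*

*(a) Fewer than $n$ times are near but not settled.*

*(b) Let $t$ be settled and $k\le K$. If $\|w\|\le1$, $[w]_t\le M_k^2$ and $|\langle w,v_i(t)\rangle|\ge\zeta$, then $\operatorname{lev}_t(i)\le k+1$.*

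*(c) At every near time, the eigenvectors with negative eigenvalue have level $K+1$.*

*Proof.* (a) Call a step $t\le T_0$ a success if $[A_t^{-1}g_t]_t^2\ge M$. We count successes by the elliptical potential argument, as in [14]. The ratio $\det\Gamma_t/(\det D_{0,t})^2$ starts at $M_{K+1}^{-2d}$. Step $t$ multiplies it by $1+[A_t^{-1}g_t]_t^2$. By (6), it is at most $M^d$ at time $T_0+1$. There are thus at most $(2\cdot8^{K+1}+1)d\le n/4$ successes.

We show that a near, unsettled time is a success with conditional probability at least $1/2$. Dropping the argument $x_t$, choose $i$ with $[P_ig_t]_t>M$. Consider the vector polynomial
$$R(\eta)=\det(I-\eta H)(I-\eta H)^{-1}g_t=\sum_jP_jg_t\prod_{l\ne j}(1-\eta\mu_l),$$
which has degree less than $d$. If the claim fails, then $[R(\eta)]_t\le2^d\sqrt M$ on a set of rates of measure greater than $\omega/2$. This set contains $d$ points spaced at least $\omega/(2d)$ apart. Lagrange interpolation at these points gives
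$$[R(1/\mu_i)]_t\le2^d\sqrt M\,\frac{(12d/(\alpha\omega))^{d-1}}{(d-1)!}\le\sqrt M\Big(\frac C{\alpha\omega}\Big)^{d-1},$$
with $C$ absolute. Direct evaluation gives
$$[R(1/\mu_i)]_t>M(\Delta/2)^{d-1}(i-1)!\,(d-i)!\ge M(d\Delta/C)^{d-1}.$$
These two bounds contradict (6). By Hoeffding's inequality, the probability that $n$ near, unsettled times occur with at most $n/4$ successes is at most $e^{-n/8}$.

(b) Let $Q=P_i(0)$ and
$$Z=\{x:\|x\|\le r_\zeta,\ \|P_i(x)\nabla f(x)\|\le M_k^{-7}\}.$$
Take $x,x'\in Z$ with gradients $g,g'$. By A2, $\alpha\|Q(x-x')\|\le\|Q(g-g')\|+r_\zeta\|x-x'\|$. Moreover,
$$Q(g-g')=(Q-P_i(x))(g-g')+P_i(x)g-P_i(x')g'+(P_i(x')-P_i(x))g'.$$
Using (5) and $\|g'\|\le r_\zeta$, we obtain
$$\|Q(x-x')\|\le\tfrac\zeta4\|x-x'\|+2M_k^{-7}/\alpha.$$
For $w$ as in (b), equations (5) and (7) give $\|QJ_tc\|-\frac\zeta4\|J_tc\|\ge\zeta/2$ with $\|c\|\le M_k^2$. By Lemma 3, the probability that such a $w$ exists while $x_t\in Z$ is at most $8W/(\alpha\zeta^2M_k^3)$. The union over $t,i,k$ has probability at most $(K+1)/M$. Outside this union, $\|P_i(x_t)g_t\|>M_k^{-7}$. As $t$ is settled, $[v_i(t)]_t\le MM_k^7\le M_{k+1}$.

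(c) Condition on $\eta_t,\dots,\eta_{T-1}$. Let $Z$ be the set of positions at time $t$ from which these rates keep the run in the ball through time $T$. By Lemma 1, all $x,x'\in Z$ satisfy
$$\|P(x-x')\|\le\|x-x'\|/\sqrt2+M_{K+1}^{-1}.$$
A negative eigenvector at a near time has $\|Pv_i(t)\|\ge0.9$, by (5). If its cost is at most $M_K$, then by (7) Lemma 3 applies with $Q=P$ and $\nu=1/(10M_K)$. The union over $t$ has probability at most $100T_0WM_K^{-6}\le1/M$. ∎

### B.3 A test vector

Let $N\ge a^{-1}\log(1/\delta)$ be an integer. Let $s_0$ be the first time with $\|Pg_{s_0}\|\ge\delta/(2N)$, and put $w_{s_0+1}=g_{s_0}$. At each later time we either *hold*, setting $w_{t+1}=w_t$, or *push*, setting $w_{t+1}=e^{-b}A_tw_t$. The choice is made before $\eta_t$ is drawn. Let $j_t$ count the pushes before time $t$, and let $\Lambda=b+\log(16L_{max}/\omega)$.

The next lemma rests on the fact that a random rate rarely cancels a given component. This fact is also used in [11].

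**Lemma 5.** *Let $T\ge2N$. Outside an event of probability at most $e^{-n}$, if $\tau>T$ then $s_0<N$ and, for all $t>s_0$,*
$$\|w_t\|\le1,\qquad\|Pw_t\|\ge\frac\delta{2N}e^{-2n-\Lambda j_t}.$$

*Proof.* By (4), $\|Px_N\|\le\delta/2$. Since $x_0-x_N=\sum_{s<N}\eta_sg_s$, we get $s_0<N$. Also $\|g_{s_0}\|\le1$, and neither operation increases the norm.

In a push, $\|Pw_{t+1}\|\ge e^{-b}|1+c\eta_t|\,\|Pw_t\|$ for a real number $c$ determined by the past. We have
$$\mathbb E|1+c\eta_t|^{-1/2}\le4\sqrt{L_{max}/\omega}.$$
This is immediate when $|c|\le1/(2L_{max})$, and otherwise follows by integrating $|\eta+1/c|^{-1/2}$. Hence $e^{-\Lambda j_t/2}\|Pw_t\|^{-1/2}$ is a nonnegative supermartingale. By the maximal inequality, it exceeds $e^n$ times its initial value with probability at most $e^{-n}$. ∎

## C Proof of Theorem 2

Constants here depend only on $\alpha,L_{min},L_{max}$. Choose an integer $R$ with $a(R-2)>2\Lambda+1$, and set
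$$m=4R,\quad c_1=\frac a{10b},\quad C_1=\lceil2R/c_1\rceil+1,\quad B=m+1+C_1,\quad K=mB.$$
Let $N$ be an integer that is at least a large constant times $d\log(8/(d\Delta))+\log(1/\delta)$. This constant is chosen last. We may therefore assume that $N$ is large, and that $d$, $\log(1/\Delta)$ and $\log(1/\delta)$ are small multiples of $N$. Set
$$T_0=RN,\qquad\zeta=e^{-aN/2},\qquad n=\lfloor c_1N/2\rfloor.$$
There are constants $C_2,C_3$ such that $M=e^{C_2N}$ satisfies (6) and $T=C_3N\ge2T_0$ satisfies the hypotheses of Lemmas 4 and 5. We hold the test vector at settled times $t\ge N$ and push it at all other times.

Assume that $\tau>T$ and that the conclusions of both lemmas hold. We derive a contradiction.

By (4), $\|x_t\|\le\zeta^2$ on $[N,T_0]$, so all these times are near. Let $t_0<\dots<t_p$ be the settled ones. By Lemma 4(a), consecutive ones differ by at most $n$, and $t_p\ge T_0-n$.

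**Step 1: levels rise by a bounded amount.** Take settled times $s<t$ in this window with $t-s\le c_1N$. Let $E_{s,t}=e^{-b(t-s-1)}D_{s+1,t}$, which has norm at most 1. Replacing every Hessian in this product by $H(0)$ changes it by at most $N\zeta^2$. The resulting matrix is diagonal in the eigenbasis of $H(0)$, with diagonal entries at least $e^{-2bc_1N}\ge2\zeta$. Since $(N+4/\Delta)\zeta^2\le\zeta$, equation (5) gives
$$|\langle E_{s,t}v_j(s),v_i(t)\rangle|\le\zeta\quad(i\ne j),\qquad|\langle E_{s,t}v_i(s),v_i(t)\rangle|\ge\zeta.\tag{9}$$
The vector $v_j(s)$ is an eigenvector of $A_s$, so (8) gives
$$[E_{s,t}v_j(s)]_t\le e^b[v_j(s)]_s.\tag{10}$$
By Lemma 4(b), $\operatorname{lev}_t(i)\le\operatorname{lev}_s(i)+1$. Any two settled times in the window can be joined by at most $C_1$ such hops, all but the last of length at least $c_1N/2$. Hence
$$\operatorname{lev}_{t_l}(i)\le\operatorname{lev}_{t_{l'}}(i)+C_1\qquad(l'\le l).\tag{11}$$

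**Step 2: vectors of low cost have small components at high levels.** Let $t$ be settled, $\|w\|\le1$ and $[w]_t\le M_k$. Let $w^{(j)}$ be the projection of $w$ onto the eigenvectors of level above $k+j$. We claim that $\|w^{(j)}\|\le(\sqrt d\,\zeta)^j$.

This is trivial for $j=0$ and for $k+j>K$. Suppose it holds for some $j$ with $k+j\le K$. The vector $w^{(j)}$ is obtained from $w$ by removing at most $d$ components, each of cost at most $M_{k+j}$. Thus $w^{(j)}/(\sqrt d\,\zeta)^j$ has norm at most 1 and cost at most $(d+1)\zeta^{-j}M_{k+j}\le M_{k+j}^2$. By Lemma 4(b), its components of level above $k+j+1$ are each smaller than $\zeta$. This proves the claim. In particular,
$$\operatorname{lev}_t(i)>k+m\ \Longrightarrow\ |\langle w,v_i(t)\rangle|\le(\sqrt d\,\zeta)^m.\tag{12}$$

**Step 3: the test vector stays at low levels.** We prove by induction on $k=0,\dots,m$ that, for all $l$ and $i$,
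$$\operatorname{lev}_{t_l}(i)>kB\ \Longrightarrow\ |\langle w_{t_l},v_i(t_l)\rangle|\le\zeta^{k/2}.\tag{13}$$
The case $k=0$ is trivial. Assume (13) for some $k<m$, and let $\operatorname{lev}_{t_l}(i)>(k+1)B$. By (11), index $i$ has level above $kB+m+1$ at each of $t_0,\dots,t_l$. Note also that $(\sqrt d\,\zeta)^m\le\sqrt d\,\zeta^{1+k/2}$.

Only pushes occur before $t_0$, so $[w_{t_0}]_{t_0}\le1$ by (8). By (12), the $i$th component at time $t_0$ is at most $\sqrt d\,\zeta^{1+k/2}$ in modulus. For consecutive settled times $s<t\le t_l$, we have $w_t=E_{s,t}w_s$, and so
$$\langle w_t,v_i(t)\rangle=\sum_j\langle w_s,v_j(s)\rangle\,\langle E_{s,t}v_j(s),v_i(t)\rangle.$$
We bound the modulus of each term.

- The term $j=i$ is at most $|\langle w_s,v_i(s)\rangle|$.
- A term with $j\ne i$ and $\operatorname{lev}_s(j)>kB$ is at most $\zeta^{1+k/2}$, by (9) and (13).
- A term with $\operatorname{lev}_s(j)\le kB$ is at most $(\sqrt d\,\zeta)^m$. Indeed, $E_{s,t}v_j(s)$ has cost at most $M_{kB+1}$ by (10), so (12) applies.

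Summing over time bounds the component at $t_l$ by $(T_0+1)d^{3/2}\zeta^{1+k/2}\le\zeta^{(k+1)/2}$. This proves (13).

**Step 4: the contradiction.** By Lemma 4(c), negative eigenvectors have level above $mB$. Equations (13), (5) and (4) give
$$\|Pw_{t_p}\|\le d\big(\zeta^{m/2}+e^{-a(R-1)N}/\Delta\big)\le e^{-a(R-2)N}.$$
There have been at most $N+n\le2N$ pushes, and $2n\le N/10$. Lemma 5 therefore gives $\|Pw_{t_p}\|\ge e^{-(2\Lambda+1)N}$. This contradicts the choice of $R$.

It follows that
$$\Pr(\tau>C_3N)\le(K+2)/M+e^{-n/8}+e^{-n}\le e^{-cN}$$
for a constant $c>0$ and every admissible $N$. This proves Theorem 2. ∎

## D Proof of Theorem 3

Constants here depend only on $d,\alpha,\Delta,\theta$. The quantities $a$, $b$ and $\omega$ are all of order $L_{max}$, and $\Lambda$ is bounded. Let $n$ be an integer that is at least a large constant times $\log(1/(L_{max}\delta))$. Set
$$\zeta=\frac1{2\sqrt d},\qquad K=3d+1,\qquad N=\lceil n/a\rceil,\qquad T_0=\lceil(\Lambda+6)n/a\rceil.$$
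Choose $M=e^{C_2n}$ so that (6) holds and $\epsilon:=\sqrt d/M$ satisfies $(7T_0+3)\epsilon\le e^{-(\Lambda+5)n}$. Then choose $T=\lceil C_3n/L_{max}\rceil\ge2T_0$ as required by Lemma 4. We hold the test vector exactly at the settled times.

Assume again that $\tau>T$ and that the conclusions of Lemmas 4 and 5 hold. Since $\|x_0\|\le r_\zeta/2$, Lemma 1 shows that every $t\le T_0$ is near. There are thus fewer than $n$ pushes, and
$$\|Pw_t\|\ge e^{-(\Lambda+3)n}\qquad(s_0<t\le T_0).\tag{14}$$

We now follow a subspace $U$, which is $\mathbb Rg_{s_0}$ at time $s_0+1$. At a settled time we repeat the following for as long as possible: if an eigenvector $v_i(t)$ of level at most $3\dim U+1$ is at distance at least $1/M$ from $U$, we add it to $U$. On passing from time $t$ to $t+1$, we replace $U$ by $A_tU$.

With $j=\dim U$, we claim that unit vectors of $U$ cost at most $M_{3j-1}$ just after $U$ is created or enlarged, and at most $M_{3j}$ at all times. At creation this follows from (8) and $\|g_{s_0}\|\ge1/M$. Between enlargements it follows from (8) and $\|D_{s,t}^{-1}\|\le M$. When $v_i$ is added, each new unit vector has the form $u+cv_i$ with $u\in U$, $|c|\le M$ and $\|u\|\le M+1$. Its cost is at most $(M+1)M_{3j}+MM_{3j+1}\le M_{3j+2}$, as required.

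Consider a settled time after its enlargements. Let $S$ be the span of the eigenvectors of level at most $3j+1$. Every unit vector of $S$ is within $\epsilon$ of $U$. By Lemma 4(b), $\operatorname{dist}(u,S)\le\|u\|/2$ for all $u\in U$. Given a unit $u\in U$, choose $u'\in U$ within $\epsilon$ of the projection of $u$ onto $S$. Then
$$\operatorname{dist}(u,S)\le\operatorname{dist}(u-u',S)+\epsilon\le\tfrac12\big(\operatorname{dist}(u,S)+\epsilon\big)+\epsilon,$$
so $\operatorname{dist}(u,S)\le3\epsilon$. Since $A_tS=S$ and $\|A_t^{\pm1}\|\le2$, every unit vector of $U$ is within $7\epsilon$ of $A_tU$.

A hold therefore increases $\operatorname{dist}(w_t,U)$ by at most $7\epsilon$. Pushes and enlargements do not increase it. At the last settled time, which satisfies $t\ge T_0-n\ge N$, we obtain $\operatorname{dist}(w_t,S)\le(7T_0+3)\epsilon$. By Lemma 4(c), $S$ is spanned by eigenvectors with positive eigenvalues. Equations (5) and (4) now give
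$$\|Pw_t\|\le(7T_0+3)\epsilon+2d\|x_t\|/\Delta\le(1+d/\Delta)e^{-(\Lambda+5)n},$$
which contradicts (14).

Hence $\Pr(\tau>\lceil C_3n/L_{max}\rceil)\le(K+2)/M+e^{-n/8}+e^{-n}\le e^{-cn}$ for a constant $c>0$ and every admissible $n$. This proves Theorem 3. ∎
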